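# A One-Identity Proof of the Convergence of Randomized Advantage Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Advantage Transformation (RAT) estimates natural policy gradients by damped block Kaczmarz steps. Its main guarantee is linear convergence in mean square, up to an error floor when the targets are noisy. We give a simpler proof with the same rate and the same floor. Rearranging the linear system solved at each step and taking one inner product gives the contraction exactly. No singular value decomposition, Woodbury formula or convexity argument is needed. The same identity also handles biased targets.

## 1 Introduction

Natural policy gradients require solving a linear system in the Fisher matrix, which is usually too large to form. Sun (2026) proposed RAT, which replaces this system with a sequence of small damped systems on minibatches. The main result of that paper (Theorem 2, with Theorem 1 as its noise-free case) is

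$$
\mathbb E\|g_j-g^*\|^2\le(1-\mu)^j\|g_0-g^*\|^2+\frac{\eta^2}{\mu}.
$$

Here $\mu>0$ is the smallest eigenvalue of the average damped projector, and $\eta^2$ measures the noise.

Without damping, a Kaczmarz step is an orthogonal projection, and the contraction follows from the Pythagorean theorem. With damping, the usual proofs first establish a substitute for orthogonality, by diagonalizing the step or by identifying it as a proximal map. This preparation can be skipped, because the equation defining the step already contains the correction to the Pythagorean theorem.

This note provides:

- A self-contained proof of both theorems from one identity, with unchanged constants and for any minibatch distribution. The whole proof is Section 4.1 and Appendix A.
- As a by-product, a bound that needs no zero-mean assumption, with an error floor that is attained in an example.

## 2 Related work

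We review analyses of damped Kaczmarz steps and the sources of the calculation used here.

**Damped block Kaczmarz methods.** Needell and Tropp (2014) and Gower and Richtárik (2015) analyze undamped steps through orthogonal projections. Damped steps are studied by Chung et al. (2020), Goldshlager et al. (2025a) and Dereziński et al. (2025). Goldshlager et al. (2025b) record the noise-free bound as a standard sketch-and-project result.

The shortest arguments we know take one of three routes, with $H_\tau$ the sampled rows and $P_\tau$ the damped projector.

- *Spectral.* Take the singular value decomposition of $H_\tau$, compute the eigenvalues of $P_\tau$, deduce $P_\tau^2\preceq P_\tau$, and expand $(I-P_\tau)^2$. This is the route of Sun (2026). Dereziński and Dong (2026) use the last two steps for general random contractions.
- *Resolvent.* Use the Woodbury formula to write $I-P_\tau=(I+H_\tau^\top H_\tau/\lambda)^{-1}$, then apply firm nonexpansiveness of resolvents (Rockafellar, 1976).
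- *Proximal.* Identify the step as a minimizer and apply strong convexity, as in Pătrașcu (2019, Theorem 4.2). Recovering $\mu$ then requires evaluating a Moreau envelope.

**Residual and energy identities.** The residual of a ridge regression is proportional to its dual variable (Saunders et al., 1998). Relations of this kind underlie the monotonicity proof for Levenberg–Marquardt–Kaczmarz iterations (Baumeister et al., 2010). Adaptive filtering has similar energy identities (Shin and Sayed, 2004). The one-step bound behind our Theorem 3 is a block analogue of the error-energy bounds of Sayed and Rupp (1996).

**Position of this note.** Identity (3) below is firm nonexpansiveness for a quadratic, with its remainder kept, and we do not claim the identity as new. The simplification is to read it directly from the RAT update, which removes the preparatory steps of all three routes. The argument for $\mu>0$ is that of Sun (2026) in shorter form, and the final averaging is standard. No result from these works is assumed.

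## 3 Preliminaries

**The RAT iteration.** Let $H\in\mathbb R^{n\times p}$ and $\lambda>0$. In reinforcement learning, the rows of $H$ are the score vectors of the state-action pairs. A minibatch $\tau$ is a random finite list of row indices with any distribution, and $H_\tau$ consists of the listed rows. Norms are Euclidean. Put

$$
K_\tau=\lambda I+H_\tau H_\tau^\top,\qquad
P_\tau=H_\tau^\top K_\tau^{-1}H_\tau,\qquad
\mu=\lambda_{\min}(\mathbb E[P_\tau]).
$$

The matrix $K_\tau$ is positive definite, so $P_\tau$ is positive semidefinite.

Fix any $g_0,g^*\in\mathbb R^p$. At step $j$, RAT draws a minibatch $\tau_j$, observes targets $y_j=H_{\tau_j}g^*+\xi_j$, and sets

$$
g_j=g_{j-1}+H_{\tau_j}^\top K_{\tau_j}^{-1}\bigl(y_j-H_{\tau_j}g_{j-1}\bigr).\tag{1}
$$

**Sampling and noise.** Let $\mathcal F_{j-1}$ be the history of minibatches and noise before step $j$. Each $\tau_j$ is distributed as $\tau$ and is independent of $\mathcal F_{j-1}$. We call the noise *centered* if

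$$
\mathbb E[\xi_j\mid\tau_j,\mathcal F_{j-1}]=0.
$$

This holds when the pairs $(\tau_j,\xi_j)$ are i.i.d. with $\mathbb E[\xi_j\mid\tau_j]=0$. Sun (2026) leaves the history out of the notation but uses this condition to discard a cross term. Section 5 shows that the theorem can fail without it.

## 4 The Residual Identity

We first compute the effect of one step, and then state the convergence results.

### 4.1 One Damped Step

Consider a step of (1) with minibatch $\tau$, noise $\xi$ and current error $e=g_{j-1}-g^*$. Set

$$
u=K_\tau^{-1}H_\tau e,\qquad w=K_\tau^{-1}\xi,\qquad z=e-H_\tau^\top u=(I-P_\tau)e.
$$

The next error is $g_j-g^*=z+H_\tau^\top w$. The equation defining $u$ is $\lambda u+H_\tau H_\tau^\top u=H_\tau e$, that is,

$$
H_\tau z=\lambda u.\tag{2}
$$

Taking the inner product of $e=z+H_\tau^\top u$ with $z$ therefore gives

$$
\boxed{\,e^\top(I-P_\tau)e=\|z\|^2+\lambda\|u\|^2.\,}\tag{3}
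$$

This holds for every $e\in\mathbb R^p$ and every minibatch.

> **Intuition.** An undamped step solves the sampled equations, so $H_\tau z=0$ and the remaining error is orthogonal to the correction $H_\tau^\top u$. A damped step leaves the residual $\lambda u$, so their inner product is $\lambda\|u\|^2\ge0$. Hence $\|z\|^2$ is bounded by an expression that is affine in $P_\tau$ and can be averaged directly.

### 4.2 Convergence Results

We work under the two assumptions of Sun (2026). They are used only to show $\mu>0$.

**Assumption 1 (Full column rank).** $\operatorname{rank}(H)=p$.

**Assumption 2 (Coverage).** $\mathbb P(i\in\tau)>0$ for every $i\in\{1,\dots,n\}$.

**Lemma 1.** $0<\mu\le1$.

**Theorem 1 (Exact targets).** *If $\xi_j=0$ for all $j$, then for all $j\ge0$,*

$$
\mathbb E\|g_j-g^*\|^2\le(1-\mu)^j\|g_0-g^*\|^2.
$$

**Theorem 2 (Centered noise).** *Suppose the noise is centered and $\mathbb E\|H_{\tau_j}^\top K_{\tau_j}^{-1}\xi_j\|^2\le\eta^2$ for all $j$. Then for all $j\ge0$,*

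$$
\mathbb E\|g_j-g^*\|^2\le(1-\mu)^j\|g_0-g^*\|^2+\frac{\eta^2}{\mu}.
$$

The theorems of Sun (2026) are the case in which $g^*$ is the regularized natural gradient

$$
g_\lambda=(\lambda I+H^\top\Sigma H)^{-1}H^\top\Sigma y.
$$

Here $y$ is the advantage vector and $\Sigma$ is the diagonal matrix of state-action probabilities.

For that choice the hypotheses are restrictive. Suppose the targets are conditionally unbiased for the sampled entries of $y$. Centered noise and coverage then force $y=Hg_\lambda$, so $\lambda g_\lambda=H^\top\Sigma(y-Hg_\lambda)=0$. A nonzero $g_\lambda$ therefore calls for a bound without centering, which (2) and (3) also provide.

**Theorem 3 (Arbitrary noise).** *Suppose $\mathbb E[\xi_j^\top K_{\tau_j}^{-1}\xi_j]\le\sigma^2$ for all $j$, with the noise not necessarily centered. Then for all $j\ge0$,*

$$
\mathbb E\|g_j-g^*\|^2\le(1-\mu)^j\|g_0-g^*\|^2+\frac{\sigma^2}{\mu}.
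$$

## 5 Illustration

A scalar example shows the role of centering. Let $p=1$, $\lambda=1$ and $g_0=0$. Let every row of $H$ equal $1$, and use minibatches of size one. Then $K_\tau=2$, $\mu=1/2$ and $g_j=(g_{j-1}+y_j)/2$.

**Reused noise.** Let $g^*=0$. Draw one uniform random sign $\varepsilon$ independently of the minibatches, and put $\xi_j=\varepsilon$ for all $j$. Then $\mathbb E[\xi_j\mid\tau_j]=0$ and $\eta^2/\mu=1/2$. However, $g_j=(1-2^{-j})\varepsilon$, so the squared error tends to $1$. Conditioning on the minibatch alone is therefore not enough for Theorem 2.

**The regularized target.** Let every advantage equal $1$ and be observed exactly. Take $g^*=g_\lambda=1/2$, so that $\xi_j=1/2$. Then $g_j=1-2^{-j}$, and the squared error tends to $1/4=\sigma^2/\mu$. Thus the floor in Theorem 3 is attained, and the iterates need not converge to $g_\lambda$.

## 6 Limitations and Conclusion

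**Limitations.** The earlier proofs are already short, and the saving here is the removal of their auxiliary matrix or convex analysis. The constants in Theorems 1 and 2 are not improved. Like the original theorems, our results concern a fixed policy and independently drawn minibatches.

**Conclusion.** The convergence of RAT follows from the relation $H_\tau z=\lambda u$, which restates the linear system solved at each step. One inner product turns it into the contraction, and averaging gives the rate and the error floor.

## A Proofs of the Convergence Results

**Proof of Lemma 1.** Take a unit eigenvector $v$ of $\mathbb E[P_\tau]$ for $\mu$, so that

$$
\mu=\mathbb E\bigl[(H_\tau v)^\top K_\tau^{-1}(H_\tau v)\bigr].
$$

The integrand is nonnegative, and it is at most $1$ by (3). If $\mu=0$, then $H_\tau v=0$ almost surely. Coverage then gives $Hv=0$, contradicting full column rank. ∎

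**Proof of Theorems 1 and 2.** Theorem 1 is Theorem 2 with zero noise, and we may assume $\eta<\infty$. Write $m_j=\mathbb E\|g_j-g^*\|^2$ and use the notation of Section 4.1 at step $j$. Inductively $m_{j-1}<\infty$, so $z$ is square integrable by (3).

Given $\tau_j$ and $\mathcal F_{j-1}$, the vector $z$ is fixed and $H_{\tau_j}^\top w$ has mean zero. Hence

$$
m_j=\mathbb E\|z\|^2+\mathbb E\|H_{\tau_j}^\top w\|^2
\le\mathbb E\bigl[e^\top(I-P_{\tau_j})e\bigr]+\eta^2
\le(1-\mu)m_{j-1}+\eta^2.
$$

The first inequality uses (3). The second holds because $\tau_j$ is independent of $e$, so $P_{\tau_j}$ can be replaced by its mean. Since $0\le1-\mu<1$, induction gives $m_j\le(1-\mu)^jm_0+\eta^2/\mu$. ∎

## B Extension to Arbitrary Noise

**Proof of Theorem 3.** Assume $\sigma<\infty$, and keep the notation above with $\tau=\tau_j$ and $\xi=\xi_j$. By (2) and (3),

$$
\begin{aligned}
\|z+H_\tau^\top w\|^2
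&=e^\top(I-P_\tau)e-\lambda\|u\|^2+2\lambda u^\top w+\|H_\tau^\top w\|^2\\
&=e^\top(I-P_\tau)e+\xi^\top K_\tau^{-1}\xi-\lambda\|u-w\|^2,
\end{aligned}
$$

where the second line uses $\xi^\top K_\tau^{-1}\xi=w^\top K_\tau w=\lambda\|w\|^2+\|H_\tau^\top w\|^2$. Dropping the last term and taking expectations gives $m_j\le(1-\mu)m_{j-1}+\sigma^2$. The same induction completes the proof. ∎
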